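# How large a penalty does adaptive $S_p$ model selection need? Leverage bounds for Huber and Schweppe fits

Claude

*Autonomous unpublished manuscript*

## Abstract

The $S_p$ and adaptive $S_p$ criteria charge a submodel the squared distance between its robust fit and that of the full model. With least squares, omitting one irrelevant predictor costs one unit on average, whatever the design. We bound the worst expected cost over fixed designs with $n$ rows, any number of predictors and leverages at most $h$, for Huber's $\psi$, normal errors and known scale. Up to constant factors, it lies between $ne^{-\kappa_2/h}$ (when $nh\ge 21$) and $1+ne^{-\kappa_1/h}$. The exponents are explicit and agree to first order as the tuning constant grows. Schweppe's leverage weights multiply the exponential term in both bounds by $1/(1-h)$. In particular, for every fixed $h$ there are designs, with a number of predictors of order $n$, on which every penalty of size $o(n)$ misses the optimal model with probability tending to one, although the data contain no outliers.

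**Mathematics Subject Classification (2020).** 62J05, 62F35

**Keywords.** GM-estimator, adaptive $S_p$ statistic, leverage, overfitting, lower bound

## 1. Introduction

A model selection criterion must distinguish the change of fit caused by a relevant predictor from the change caused by an irrelevant one. Consider the regression model
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$
where $X$ is a fixed $n\times k$ matrix of full rank with an intercept column, and $\sigma$ is known. Let $\hat y_k$ and $\hat y_p$ be the fitted vectors of the full model and of a submodel with $p$ columns, and put
$$T=\|\hat y_k-\hat y_p\|^2/\sigma^2 .$$

Mallows's $C_p$ [10] can be expressed through this discrepancy for least squares (LS) fits. Kashid and Kulkarni [8] used M-estimators and defined $S_p=T-(k-2p)$. Shende and Kashid [13] proposed to minimize
$$AS_p=T+C(n,p),\tag{1.2}$$
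where the penalty $C(n,p)$ increases with $p$. Their fits solve the generalized M (GM) equation
$$\sum_{i=1}^n\omega_i\,\psi\Big(\frac{y_i-x_i'\beta}{\sigma\omega_i}\Big)x_i=0 .\tag{1.3}$$
We take Huber's $\psi$ with tuning constant $c$, and $\omega_i=(1-h_{ii})^{\tau/2}$, where the $h_{ii}$ are the leverages of the model being fitted. The value $\tau=0$ gives the M-estimator, and $\tau=1$ gives the Schweppe weights used in [13].

Theorem 3.6 of [13] asserts consistency, for fixed $k$, with penalties that diverge and are $o(n)$. Its proof rests on $T=O_p(1)$ for correct submodels, obtained under regularity conditions that are not listed. For LS no condition is needed, because $T\sim\chi^2_{k-p}$ on every design. We ask how far this carries over to (1.3).

Let $\mathcal T(n,h)$ be the supremum of $E(T)$ when one irrelevant predictor is omitted. The supremum is over all $k$, all designs with $\max_i h_{ii}\le h<1$, and all measurable choices of solutions of (1.3). With $Z\sim N(0,1)$, define
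$$\kappa_-=\tfrac12E(c-|Z|)_+^2,\qquad \kappa_+=-\log P(|Z|>c).$$
Theorem 3.6 below shows that, for $0<\kappa_1<\kappa_-$, $\kappa_2>\kappa_+$ and $nh\ge21$,
$$\frac{n\,e^{-\kappa_2/h}}{(1-h)^\tau}\ \lesssim\ \mathcal T(n,h)\ \lesssim\ 1+\frac{n\,e^{-\kappa_1/h}}{(1-h)^\tau}.\tag{1.4}$$
Both $\kappa_-$ and $\kappa_+$ equal $(1+o(1))c^2/2$ as $c\to\infty$. For $h$ bounded away from zero, (1.4) gives the exact order $n(1-h)^{-\tau}$.

Huber [7], Yohai and Maronna [16] and Mammen [11] studied M-estimators on fixed designs under conditions such as $hk^2\to0$, $hk^{3/2}\to0$ and $hn^{1/3}(\log n)^{2/3}\to0$. El Karoui [5] analysed the deletion of one predictor for random designs with $k$ proportional to $n$. The closest fixed-design work is that of Lei, Bickel and El Karoui [9]. They assume a strongly convex loss, which excludes Huber's, together with further conditions on the design. They also use a one-way layout as a counterexample to asymptotic normality. Chardon, Pathak and Zhivotovskiy [3] determined the worst case over designs of the likelihood ratio in logistic regression.

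To our knowledge, neither bound in (1.4) was known. The upper bound assumes nothing about the design except its largest leverage, and that leverage need not tend to zero.

Section 2 describes the source of the difficulty. Section 3 proves (1.4), Section 4 draws the consequences for $AS_p$, and Section 5 contains a discussion.

## 2. The problem

All the models that we fit contain the true mean. By equivariance we may therefore take $\sigma=1$ and $y=\varepsilon$.

Put $c_i=c\,\omega_i$. Let $\psi_i$ denote truncation to $[-c_i,c_i]$, and let $\rho_i(r)=\int_0^r\psi_i$. A *fit* on a subspace $V$ is a minimizer of $\sum_i\rho_i(\varepsilon_i-z_i)$ over $z\in V$. Its *score* is the vector $u$ with $u_i=\psi_i(\varepsilon_i-z_i)$. Equation (1.3) says that $u\perp V$. Hence $u$ belongs to the polytope
$$\mathcal P=\{u\perp V:\ |u_i|\le c_i\text{ for all }i\}.$$

The vector $\varepsilon-u$ is the sum of $z\in V$ and an outer normal to the box $\prod_i[-c_i,c_i]$ at $u$. Thus $u$ is the Euclidean projection of $\varepsilon$ on $\mathcal P$. It is unique, and it is an odd, 1-Lipschitz function of $\varepsilon$. The minimal loss satisfies
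$$F_V(\varepsilon)=\max_{u\in\mathcal P}\big(\varepsilon'u-\tfrac12\|u\|^2\big),\qquad \nabla F_V=u.\tag{2.1}$$
These facts are standard; compare [1, 14].

The fit is much less stable than the score. For example, if two observations with a common mean differ by more than $2c$, then a whole interval of values solves (1.3). The next proposition quantifies this at every leverage.

**Proposition 2.1.** *There is $a=a(c)>0$ with the following property. For each $h\in(0,1)$ there are an integer $\ell\in(1/h,3/h]$, a subspace $V_0\subset\mathbb R^\ell$ and a unit vector $g\in V_0$ such that:*

- *$V_0$ contains $\mathbf 1$, has dimension one or two, and has all leverages below $h$;*
- *the length $w$ of the range of $g'z$ over all fits $z$ on $V_0$ satisfies*
$$\pi_h:=P\big(w^2\ge2ah(1-h)^{-\tau}\big)\ge ah\,e^{-\kappa_+/h}.$$

**Proof.** Suppose first that $\tau=0$ or $h<11/12$, so that $(1-h)^{-\tau}\le12$. Let $\ell$ be the least even integer above $1/h$, and take $V_0=\mathrm{span}(\mathbf 1)$ and $g=\mathbf 1/\sqrt\ell$.

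If half of the errors exceed $c+1/\ell$ and the others lie below $-c-1/\ell$, then every constant in $[-1/\ell,1/\ell]$ is a fit. In that case $w^2\ge4/\ell\ge 4h/3$. This event has probability
$$\binom{\ell}{\ell/2}\Phi(-c-1/\ell)^\ell\ge\frac{\{2\Phi(-c-1/\ell)\}^\ell}{\ell+1}.$$
The claim follows because $\ell\le 1/h+2$ and $\log\Phi$ is Lipschitz on $[-c-1,-c]$.

Now let $\tau=1$ and $h\ge11/12$, and take $\ell=3$. Choose a unit vector $\nu\perp\mathbf 1$ with $\min_i\nu_i^2=\nu_3^2=2(1-h)$. This is possible since that minimum takes every value in $[0,1/6]$. The subspace $V_0=\nu^\perp$ has leverages $1-\nu_i^2<h$ and thresholds $c_i=c|\nu_i|$.

Suppose that $\nu'\varepsilon\ge c+1$. For each $i$, the vector
$$c\nu+(\nu'\varepsilon-c)e_i/\nu_i$$
differs from $\varepsilon$ by an element of $V_0$, and its truncation is $c\nu\perp V_0$. It is therefore the residual vector of a fit. Let $g$ be the normalized projection of $e_3$ on $V_0$. Comparing $i=1$ with $i=3$ gives $w^2\ge1/\nu_3^2=1/\{2(1-h)\}$, on an event of probability $\Phi(-c-1)$. □

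## 3. Size of the discrepancy

### 3.1. Designs with a large discrepancy

We join many copies of $V_0$, which we call cells. The aim is that one irrelevant predictor should move half of the cells from one end of their range to the other.

**Proposition 3.1.** *Let $N$ be a positive multiple of $4$ with $N+3\le nh/3$, and let $\eta>0$. There are a design with $N+2\le k\le2N+2$ and leverages below $h$, a submodel with $p=k-1$, and a variable $Y\sim\mathrm{Bin}(N/2,\pi_h)$ such that, with probability at least $1-\eta$, every choice of the two fits satisfies*
$$T\ge ah(1-h)^{-\tau}\,Y.$$

**Proof.** Use $N$ cells of $\ell$ rows and a last block of $n_0=n-N\ell\ge3\ell$ rows.

In $\mathbb R^{n_0}$, consider the unit vectors $\zeta_1\perp\mathbf 1$ for which $\mathrm{span}(\mathbf 1,\zeta_1)$ has leverages below $h$. They form a relatively open set, which is nonempty because $1/n_0+1/(n_0-1)<1/\ell<h$.

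The score of the last block on $\mathrm{span}(\mathbf 1)$ is almost surely nonzero. By Fubini's theorem, we can choose $\zeta_1$ in this open set so that its inner product $U_1$ with that score is almost surely nonzero. In the same way, choose a unit vector $\zeta_2\perp\mathbf 1,\zeta_1$ whose inner product $U_2$ with the score on $\mathrm{span}(\mathbf 1,\zeta_1)$ is almost surely nonzero.

Give the cells sign pairs $(a_j,b_j)\in\{\pm1\}^2$, each pair occurring $N/4$ times. For $\delta>0$, let the column space of the submodel consist of the vectors
$$\Big(z_1,\dots,z_N,\ \ t\mathbf 1+\delta\sum_ja_j(g'z_j)\,\zeta_1+\delta^{3/2}\sum_jb_j(g'z_j)\,\zeta_2\Big),\qquad z_j\in V_0,\ t\in\mathbb R.$$
It contains the intercept, since $\sum a_j=\sum b_j=0$. The full model adds the predictor $(0,\dots,0,\zeta_1)$.

Keep $n$ fixed and let $\delta\to0$. Both column spaces converge to direct sums over the blocks, so all leverages are eventually below $h$. A leverage is the maximum of $z_i^2/\|z\|^2$ over the column space. Hence, in both models, the leverages of the cell rows differ from those of $V_0$ by $O(\delta^2)$. The loss $L_j^\delta$ of cell $j$ is therefore $L_j^0+O(\delta^2)$ on bounded sets.

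Fix $\varepsilon$ with $U_1U_2\ne0$. The fits stay bounded, because their loss is at most that of $z=0$. Their limit points are fits for $\delta=0$, so the scores converge.

Let $u_0$ be the part of the score in the last block. The normal equations say that the cell fit $z_j$ minimizes $L_j^\delta(z)-f_j\,g'z$ over $V_0$, where
$$f_j=\delta a_j\zeta_1'u_0+\delta^{3/2}b_j\zeta_2'u_0 .$$
In the submodel, $f_j=\delta a_j(U_1+o(1))$. In the full model $\zeta_1'u_0=0$, so $f_j=\delta^{3/2}b_j(U_2+o(1))$. For any minimizer $z^*$ of $L_j^0$,
$$f_j\,g'(z^*-z_j)\le L_j^\delta(z^*)-L_j^\delta(z_j)\le O(\delta^2)=o(|f_j|).$$
Thus $g'z_j$ tends to the upper or the lower end of its range, according to the sign of $f_j$.

The signs in the two models are opposite on the $N/2$ cells with $a_jb_j=-\mathrm{sign}(U_1U_2)$. So $\liminf_{\delta\to0}T\ge\sum w_j^2$, where the sum runs over those cells, however the fits are chosen. This set of cells depends only on the errors in the last block. Let $Y$ count its members with $w_j^2\ge2ah(1-h)^{-\tau}$, and take $\delta$ small enough. □

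### 3.2. A bound for every design

We use three known inequalities.

**(G) Gaussian isoperimetry [2].** If $f$ is odd and 1-Lipschitz, then $|f(\varepsilon)|$ is stochastically smaller than $|Z|$.

**(R) The rotation argument of Maurey and Pisier [12].** Let $\varepsilon^\circ,\varepsilon^*$ be standard normal vectors and $S$ a random index set, all independent. Let $\varepsilon$ equal $\varepsilon^*$ on $S$ and $\varepsilon^\circ$ elsewhere. Suppose that $f$ is Lipschitz and $\nabla f=A+B$ almost everywhere, with $A$ and $B$ bounded. Then $f(\varepsilon)-f(\varepsilon^\circ)=\Delta_A+\Delta_B$, where
$$E\,\Psi(\Delta_A)\le E\,\Psi\Big(\frac\pi2\sum_{j\in S}A_j(\varepsilon^\circ)\varepsilon_j^*\Big)$$
for every convex $\Psi$, and likewise for $B$. To see this, integrate $A$ and $B$ along the path $\varepsilon_j^\circ\cos\theta+\varepsilon_j^*\sin\theta$, $j\in S$, $0\le\theta\le\pi/2$, and apply Jensen's inequality.

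**(C) The matrix Chernoff bound [15].** Suppose that $\sum x_ix_i'=I_k$ and $\|x_i\|^2\le h$. If the $\xi_i$ are independent Bernoulli variables with means at most $\eta$, then for $\lambda>0$,
$$E\,\mathrm{tr}\exp\Big(\frac\lambda h\sum\xi_ix_ix_i'\Big)\le k\exp\{\eta(e^\lambda-1)/h\}.$$

**Proposition 3.2.** *Let nested subspaces $V_1\subset V_2$ be fitted with the same thresholds, with scores $u^{(1)}$ and $u^{(2)}$. Then $D=F_{V_1}-F_{V_2}$ satisfies $\|u^{(1)}-u^{(2)}\|^2\le2D$. If the dimensions differ by one, then $2D$ is stochastically smaller than $Z^2$.*

**Proof.** The polytope of $V_2$ lies inside that of $V_1$. Strong concavity in (2.1) gives the first claim, which reads $\|\nabla D\|^2\le2D$. Hence $\sqrt{2D}$ is 1-Lipschitz.

Let $z$ span $V_2\cap V_1^\perp$. Then $D=0$ exactly when $z'u^{(1)}=0$. So $\mathrm{sign}(z'u^{(1)})\sqrt{2D}$ is odd and 1-Lipschitz, and (G) applies. □

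Apply this with $V_1=V$ and $V_2=V+\mathrm{span}(e_i)$. The $i$th residual of any fit on $V$ then obeys
$$c_i|r_i|-c_i^2/2\le\rho_i(r_i)\le D,\qquad P(D>t)\le2e^{-t}.\tag{3.1}$$

From now on $V$, $u$ and $c_i$ refer to the full model. We choose $X$ with orthonormal columns, so that $\|x_i\|^2\le h$. Write
$$G_I=\sum_{i\in I}x_ix_i',\qquad m_i=c_i-|u_i|,\qquad J_t=\{i:m_i>t\}.$$
On the rows in $J_t$, the loss is quadratic within distance $t$ of the fit. We shall show that these rows control every vector of $V$, up to a small remainder.

Fix $\kappa\in(0,\kappa_-)$. The letter $K$ denotes constants that do not depend on $n$, $h$ or the design.

**Proposition 3.3.** *There are $\gamma\in(0,c/8]$ and $h_0\in(0,\min(1,\gamma)/4]$, depending only on $c$ and $\kappa$, with the following property. For $h\le h_0$, the number $d$ of eigenvalues of $G_{J_{2\gamma}}$ that are at most $2\gamma$ satisfies $E(d)\le ke^{-\kappa/h}$.*

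**Proof.** We use a matrix concentration argument of the type developed in [6]. Put $M=\sum m_i^2x_ix_i'$. The Jacobian of $u$ has norm at most one. So for every $b\in\mathbb R^k$, almost everywhere,
$$\sum_l\|(\partial_lM)b\|^2\le4\sum_im_i^2(x_i'b)^2\|x_i\|^2\le4h\,b'Mb.$$

Realize $\varepsilon$ as the value at time $1$ of a Brownian motion $W$, and let $M_t=E(M\mid\mathcal F_t)$. Then $dM_t=\sum_l\Gamma_l\,dW_l$ with $\Gamma_l=E(\partial_lM\mid\mathcal F_t)$. Operator convexity of the square gives $\sum_l\Gamma_l^2\preceq4hM_t$.

For symmetric matrices $H$ and $\Gamma$, the second derivative of $\mathrm{tr}\,e^{H+s\Gamma}$ at $s=0$ is at most $\mathrm{tr}(\Gamma^2e^H)$. This follows by diagonalizing $H$ and bounding the logarithmic mean by the arithmetic mean.

For $\vartheta>0$, put $\theta_t=1/\{2h(1+\vartheta-t)\}$, so that $\dot\theta_t=2h\theta_t^2$. By Itô's formula, the drift of $\mathrm{tr}\,e^{-\theta_tM_t}$ is at most
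$$(2h\theta_t^2-\dot\theta_t)\,\mathrm{tr}(M_te^{-\theta_tM_t})=0.$$
Applying (G) to each $u_i$ gives $M_0\succeq\mu_hI_k$, where $\mu_h=E(c\sqrt{1-h}-|Z|)_+^2$. Therefore
$$E\,\mathrm{tr}\,e^{-M/(2h\vartheta)}\le k\,e^{-\mu_h/\{2h(1+\vartheta)\}}.$$

Since $M\preceq4\gamma^2I_k+c^2G_{J_{2\gamma}}$, at least $d$ eigenvalues of $M$ are at most $4\gamma^2+2c^2\gamma$. Hence
$$E(d)\le k\exp\Big\{\frac1{2h}\Big(\frac{4\gamma^2+2c^2\gamma}{\vartheta}-\frac{\mu_h}{1+\vartheta}\Big)\Big\}.$$
Finally, $\mu_h\to2\kappa_-$ as $h\to0$. Choose $\vartheta$, then $\gamma$, then $h_0$ small. □

The indicators of $J_\gamma$ are dependent. The next step replaces them by conditionally independent ones. Construct $\varepsilon$ from $\varepsilon^\circ$ as in (R), where $S$ contains each index independently with probability $\eta$. Let $J^\circ$ be the set $J_{2\gamma}$ computed at $\varepsilon^\circ$.

**Proposition 3.4.** *For every sufficiently small constant $\eta>0$ there is a constant $\alpha\in(0,1/2]$ such that, for $h\le h_0$, there is a random set $I$ with these properties.*

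*(a) Given $\varepsilon^\circ$, the events $\{i\in I\}$ are independent. Each has probability at least $\alpha$, and at least $1-\eta$ if $i\in J^\circ$.*

*(b) $E|I\setminus J_\gamma|\le Kne^{-\kappa/h}$, where $J_\gamma$ is computed at $\varepsilon$.*

**Proof.** Almost everywhere, the Jacobian of the projection on a polytope is the orthogonal projection on the direction space of the face reached (compare [14]). Here it equals $\mathrm{diag}(1_{J_0})-H$, where $H$ projects on the column space of $X$ with the rows outside $J_0$ set to zero.

Split $H=P+Q$ into two orthogonal projections, with $P$ corresponding to the eigenvalues of $G_{J_0}$ above $2\gamma$. Since $G_{J_0}\succeq G_{J_{2\gamma}}$,
$$|P_{ij}|\le h/\gamma,\qquad\sum_jP_{ij}^2=P_{ii},\qquad\sum_{i,j}Q_{ij}^2=\sum_iQ_{ii}\le d.\tag{3.2}$$
Let $\phi_i(t)$ be the value of $u_i$ at $\varepsilon^\circ$ with its $i$th coordinate replaced by $t$.

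*Step 1: $u_i(\varepsilon)$ is close to $\phi_i(\varepsilon_i)$.* These two values differ by a resampling of $S\setminus\{i\}$. Apply (R) with the $i$th rows of $-P$ and $-Q$, and write the difference as $\Delta_P+\Delta_Q$. Then $E\Delta_Q^2\le(\pi/2)^2EQ_{ii}$.

Put $L=\pi(1+\kappa)/\gamma$. By (3.2) and the inequality $e^x-1\le xe^x$,
$$E\exp\Big(\pm\frac{2L}{\pi h}\Delta_P\Big)\le E\prod_j\Big\{1+\eta\big(e^{L^2P_{ij}^2/(2h^2)}-1\big)\Big\}\le\exp\Big(\frac{\eta L^2e^{L^2/(2\gamma^2)}}{2\gamma h}\Big).$$
For small $\eta$ this is at most $e^{1/h}$. Markov's inequality, applied to each part at level $\gamma/2$, gives
$$P\big(|u_i(\varepsilon)-\phi_i(\varepsilon_i)|>\gamma\big)\le2e^{-\kappa/h}+K\,EQ_{ii}.\tag{3.3}$$

*Step 2: $\phi_i$ comes near zero on a bounded interval.* Let $\Lambda$ be a large constant. Call $i$ *exceptional* if $|\phi_i|>c/4$ throughout $[-\Lambda,\Lambda]$. The integral $f=\int_{-\Lambda}^\Lambda\phi_i(t)\,dt$ is an odd Lipschitz function of the other coordinates of $\varepsilon^\circ$. If $i$ is exceptional, then $\phi_i$ has constant sign on the interval, so $|f|\ge\Lambda c/2$.

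The gradient of $\phi_i(t)$ in those other coordinates has squared norm at most $H_{ii}$, and it vanishes if $i\notin J_0$. Also $\phi_i'(t)=1_{J_0}(i)-H_{ii}\ge0$, and $\phi_i$ increases by at most $2c$ in total. So the values of $t$ with $i\in J_0$ and $H_{ii}\le2h/\gamma\le1/2$ have measure at most $4c$. At all other $t$ with $i\in J_0$, (3.2) gives $H_{ii}\le2Q_{ii}$.

Splitting the integral accordingly, we obtain $\nabla f=A+B$ with
$$\|A\|^2\le32c^2h/\gamma,\qquad E\|B\|^2\le4\Lambda\,EQ_{ii}/\Phi'(\Lambda).$$
Let $f^*$ be an independent copy of $f$. By symmetry, and by (R) with all coordinates resampled,
$$P(i\text{ exceptional})\le2P\big(|f-f^*|\ge\Lambda c/2\big)\le4e^{-\Lambda^2\gamma/(256\pi^2h)}+K\,EQ_{ii}.\tag{3.4}$$
Choose $\Lambda$ so that $\Lambda^2\gamma\ge256\pi^2\kappa$.

*Step 3: the set $I$.* Let $I$ consist of the exceptional indices and the indices with $c_i-|\phi_i(\varepsilon_i)|>2\gamma$. Summing (3.3) and (3.4) over $i$, and using (3.2) and Proposition 3.3, proves (b).

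Given $\varepsilon^\circ$, the membership of $i$ depends only on $\varepsilon_i$, and these coordinates are conditionally independent. Also $J^\circ\setminus S\subset I$.

If $i$ is not exceptional, then $|\phi_i|\le c/2$ on an interval of length $c/2$ centred in $[-\Lambda,\Lambda]$, because $\phi_i$ is 1-Lipschitz. Moreover $c_i-c/2>2\gamma$. Hence (a) holds with $\alpha=\min\{1/2,\ \eta c\,\Phi'(\Lambda+c)/2\}$. □

Write $\|v\|_R^2=\sum_i\min(v_i^2,R^2)$, and let $v_I$ be the restriction of $v$ to $I$. Note that $\|v+w\|_R\le\|v\|_R+\|w\|$.

**Proposition 3.5.** *If the constants $\eta$ and $h_0$ are small enough and $h\le h_0$, there is a random variable $s\ge0$ with $E(s)\le Knh^{-1}e^{-\kappa/h}$ such that*
$$\|v\|_R^2\le K\|v_I\|^2+KR^2s\qquad\text{for all }v\in V,\ R>0.$$

**Proof.** By Proposition 3.4(a), we may write $I=I_1\cup I_2$ on an enlarged probability space, with all indicators independent given $\varepsilon^\circ$. Here $I_2$ contains each index with probability $\alpha$, and $I_1$ misses each index of $J^\circ$ with probability at most $\eta/(1-\alpha)\le2\eta$.

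Let $d_1$ count the eigenvalues of $G_{I_1}$ that are at most $\gamma$. By Weyl's inequality, $d_1$ is at most $d(\varepsilon^\circ)$ plus the number of eigenvalues of $G_{J^\circ\setminus I_1}$ above $\gamma$. Use (C) with $\lambda=(1+\kappa)/\gamma$ and $2\eta e^\lambda\le1$. Together with Proposition 3.3, this gives $E(d_1)\le2ke^{-\kappa/h}$.

Let $\mathcal W\subset V$ be the image under $X$ of the span of the corresponding $d_1$ eigenvectors of $G_{I_1}$. The projection $w$ of $v$ on $\mathcal W$ satisfies
$$\|v-w\|^2\le\|v_{I_1}\|^2/\gamma.\tag{3.5}$$

The space $\mathcal W$ is independent of $I_2$. Let $\mathcal A$ be the family of sets $\{i:w_i>1\}$ with $w\in\mathcal W$. It has VC dimension at most $d_1$, so $|\mathcal A|\le(en/d_1)^{d_1}$ by Sauer's lemma [4, Chapter 4]. For $d_1=0$ this bound is read as $1$. Put
$$s=\max_{A\in\mathcal A}\big(\alpha|A|/2-|A\cap I_2|\big)\ge0.$$
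For each fixed $A$, we have $Ee^{\alpha|A|/2-|A\cap I_2|}\le1$. Hence $E(s\mid\mathcal W)\le d_1\log(en/d_1)$. The function $x\log(en/x)$ is concave and increasing on $[0,n]$, which gives the stated bound on $E(s)$.

For every $w\in\mathcal W$ and $t>0$, the definition of $s$ applied to $\pm w/t$ gives
$$\#\{i:|w_i|>t\}\le\frac2\alpha\big(\#\{i\in I_2:|w_i|>t\}+2s\big).$$
Integrating against $2t\,dt$ over $(0,R)$ yields $\|w\|_R^2\le(2/\alpha)(\|w_{I_2}\|^2+2R^2s)$. The proposition now follows from (3.5) and the triangle inequality. □

**Theorem 3.6 (Worst-case discrepancy).** *Assume (1.1) and (1.3), with Huber's $\psi$, known $\sigma$ and $\tau\in\{0,1\}$. Let $0<\kappa_1<\kappa_-$ and $\kappa_2>\kappa_+$. There is $K=K(c,\kappa_1,\kappa_2)$ such that, for all $n$ and all $h\in(0,1)$,*
$$\mathcal T(n,h)\le K\Big(1+\frac{ne^{-\kappa_1/h}}{(1-h)^\tau}\Big).$$
*If $nh\ge21$, then also*
$$\mathcal T(n,h)\ge\frac{ne^{-\kappa_2/h}}{K(1-h)^\tau},$$
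*and a single design attains this lower bound for every choice of solutions of (1.3).*

**Proof.** *Lower bound.* In Proposition 3.1, take $\eta=\pi_h/2$ and the largest admissible $N$, which is at least $nh/9$. Since $Y\le N/2$,
$$E(T)\ge ah(1-h)^{-\tau}N\pi_h/4\ge\frac{a^2}{36}\,nh^3e^{-\kappa_+/h}(1-h)^{-\tau}.$$
The factor $h^3$ is absorbed because $\kappa_2>\kappa_+$.

*Upper bound.* Fix $\kappa\in(\kappa_1,\kappa_-)$, and let $v=\hat y_k-\hat y_p$. This is a difference of two residual vectors, so (3.1) gives $E(T)\le Kn(1-h)^{-\tau}$. That settles the case $h>h_0$.

Now let $h\le h_0$ and $R=h^{-2}$. By (3.1), the tail $\Theta=\sum_i(v_i^2-R^2)_+$ has mean at most $Kne^{-R/K}$. We have
$$\|v\|^2=\|v\|_R^2+\Theta,\qquad\|v_I\|^2\le\|v_{J_\gamma}\|_R^2+R^2|I\setminus J_\gamma|+\Theta.$$
Put $\mathcal E=K\{R^2s+R^2|I\setminus J_\gamma|+\Theta\}$. Propositions 3.4 and 3.5 give
$$\|v\|^2\le K\|v_{J_\gamma}\|_R^2+\mathcal E,\qquad E(\mathcal E)\le Kne^{-\kappa_1/h}.\tag{3.6}$$

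It remains to bound $v$ on $J_\gamma$. Let $r$ be the residual vector of the full model, and put
$$\Omega=\sum_i\{\psi_i(r_i+v_i)-\psi_i(r_i)\}\,v_i.$$
Every term is nonnegative, and a term with $i\in J_\gamma$ is at least $|v_i|\min(|v_i|,\gamma)$. Since $|v_i|\le\sqrt h\|v\|$, it follows that
$$\|v_{J_\gamma}\|_R^2\le\big\{1+\gamma^{-1}\min(R,\sqrt h\|v\|)\big\}\,\Omega.\tag{3.7}$$

Let $\bar u$, $\bar c_i$ and $\bar h_{ii}$ be the score, thresholds and leverages of the submodel. Then $|\psi_i(r_i+v_i)-\bar u_i|\le|c_i-\bar c_i|$, and
$$\sum_i(c_i-\bar c_i)^2\le c^2\sum_i(h_{ii}-\bar h_{ii})=c^2.$$
Let $z\in V$ be a unit vector orthogonal to the submodel. We have $u'v=0$ and $\bar u'v=(z'\bar u)(z'v)$. Therefore
$$\Omega\le\xi\|v\|,\qquad\xi=c+|z'\bar u|.\tag{3.8}$$
By (G), $\xi$ is stochastically smaller than $c+|Z|$.

Suppose that $\|v\|^2>2\mathcal E$. Then (3.6)–(3.8) give
$$\|v\|\le K_0\xi\{1+\min(R,\sqrt h\|v\|)\}$$
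for a constant $K_0$. Thus $\|v\|\le2K_0\xi$ if $2K_0\xi\sqrt h\le1$, and $\|v\|\le2K_0R\xi$ otherwise. In every case,
$$T\le2\mathcal E+4K_0^2\xi^2\big(1+h^{-4}\,1\{2K_0\xi\sqrt h>1\}\big).$$
The last term has mean bounded uniformly in $h$, because $\xi$ has a normal tail. □

## 4. Performance of the $AS_p$ criterion

Let $p^\circ$ be the dimension of the optimal model, that is, the model with exactly the relevant predictors. Put $\Delta_n=C(n,p^\circ+1)-C(n,p^\circ)$. The assumptions of Theorem 3.6 remain in force.

### 4.1. Penalties that are too small

In Proposition 3.1, choose orthogonal columns of norm $\sqrt n$, and give every column of the submodel the coefficient $\sigma$. Every wrong model then misses the mean by squared distance at least $n\sigma^2$, so Condition 3.4 of [13] holds. The submodel is optimal, and it loses to the full model whenever $T>\Delta_n$.

**Corollary 4.1.** *In each of the following cases there is a sequence of designs, with leverages at most $h$ and one irrelevant predictor, that satisfies Condition 3.4 of [13] and has the stated property.*

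*(a) Let $h\in(0,1)$ be fixed. Then $k\asymp n$, and for every penalty with $\Delta_n=o(n)$ the probability of selecting the optimal model tends to zero.*

*(b) Let $h=\lambda/\log n$ with $\lambda>\kappa_+$. Then $k\asymp n/\log n$, and the same conclusion holds whenever $\Delta_n=O(n^b)$ for some $b<1-\kappa_+/\lambda$.*

*(c) Let $\tau=1$ and $h=1-1/n$. Then $k=10$, and for every penalty with $\Delta_n=o(n)$ the probability of missing the optimal model stays bounded away from zero.*

**Proof.** Apply Proposition 3.1 with $\eta=1/n$. For (a) and (b), take the largest $N$. Then $E(Y)\to\infty$, so $Y/E(Y)\to1$ in probability. With probability tending to one, $T\ge n/K$ in case (a), where $K$ now depends on $h$, and $T\ge n^{1-\kappa_+/\lambda-o(1)}$ in case (b).

For (c), take $N=4$. The cells are two-dimensional, so $k=10$. Since $P(Y\ge1)$ is bounded below, so is $P(T\ge a(n-1))$ for large $n$. □

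The six penalties in Table 1 of [13] all have $\Delta_n\le\sqrt n$ for large $n$. For $c=1.345$ we have $\kappa_+\approx1.72$, so by (b) all six fail on some designs with $h=3.5/\log n$.

Part (c) shows that, even for fixed $k$, the regularity conditions behind the consistency theorem of [13] must restrict the design. All the leverage points in (c) are good ones, since every observation follows (1.1).

### 4.2. Penalties that prevent overfitting

**Corollary 4.2.** *Consider any designs with leverages at most $h=h_n$ and a bounded number of irrelevant predictors. Suppose that, for some $\kappa_1\in(0,\kappa_-)$,*
$$\frac{\Delta_n}{1+ne^{-\kappa_1/h}(1-h)^{-\tau}}\to\infty.$$
*Then, with probability tending to one, the optimal model has a smaller $AS_p$ value than every other correct model.*

**Proof.** Delete the irrelevant predictors one at a time; this does not increase any leverage. Theorem 3.6, the triangle inequality and Markov's inequality give $T=o_p(\Delta_n)$ for the optimal model. Every other correct model has $T\ge0$ and a penalty that is larger by at least $\Delta_n$. □

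For $c=1.345$ we have $\kappa_-\approx0.298$. In the setting of Corollary 4.2, any diverging $\Delta_n$ therefore prevents overfitting when $h\le0.29/\log n$, however many relevant predictors there are.

## 5. Discussion

Over all fixed designs, the penalty needed by $AS_p$ is governed by $ne^{-\kappa/h}(1-h)^{-\tau}$, with $\kappa$ between $\kappa_-$ and $\kappa_+$. Schweppe's weights were adopted as a protection against leverage, but on clean data they increase the worst-case discrepancy by the factor $1/(1-h)$.

The growth comes from comparing fitted values. Suppose instead that all models use the thresholds of the full model and that their scores are compared. Adding one column at a time in Proposition 3.2 shows that, on every design, the expected squared distance between the scores of a correct submodel and of the full model is at most $k-p$. For LS this distance is exactly $T$. We have not studied its power against wrong models.

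The lower bound is a worst-case statement. It uses small perturbations of layouts with non-unique fits and does not describe typical designs. The two exponents agree to first order only as $c\to\infty$, and the exact exponent for fixed $c$ remains open. Estimated scale, non-normal errors and other $\psi$ functions are not covered.
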